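# Provable Hardness of Learning Linear and Convex Programs for Constrained MDPs with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the linear programming (LP) approach to constrained Markov decision processes (CMDPs) extends to linear function approximation. In a tabular CMDP, one estimates an LP from data and then solves it for any budgets or Lagrange multipliers. Efficient algorithms for linear CMDPs use least-squares estimates instead, and these lose the convexity and monotonicity of the true values. We prove that this loss is unavoidable. Assume either near-exponential hardness of learning with errors or the security of Goldreich's generator. Then no polynomial-time online learner can output accurate optimal values that are convex by construction, or monotone by construction, even with horizon three and two actions. The result covers LPs, semidefinite programs, learned models on arbitrary latent state spaces, and order-preserving Bellman backups. The obstacle is purely computational: an accurate LP of polynomial size always exists, and polynomially many episodes suffice to find it.

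## 1 Introduction

The theory of CMDPs rests on a linear program over occupancy measures (Altman, 1999). One feasible region describes every achievable trade-off between reward and cost. Strong duality follows, as does the fact that a larger budget never lowers the optimum. Tabular algorithms that are safe in every episode work by solving estimated versions of this program (Liu et al., 2021; Bura et al., 2022).

No such program is known to be efficiently learnable for general linear CMDPs. The least-squares transition estimate has negative weights, and its values must be clipped. Kitamura et al. (2025) observe that the resulting estimates need not come from an occupancy measure and need not be monotone. They obtain episode-wise safety for one constraint by a bisection search that avoids the LP. They also note that existing LP methods for linear MDPs either scale with the state space or need a covering set of features. This leaves open whether a better estimator could restore the lost structure:

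> *Can a polynomial-time learner write down a linear program, or any other convex program, for an unknown linear CMDP?*

**Contributions.** We show that the answer is **no**, under either of two cryptographic assumptions (Theorem 2). The lower bound **does not restrict how the output is represented**. It applies whenever the predicted optimal value, as a function of the multipliers or budgets, is always convex, always concave, or always monotone. The reward, the costs and a strictly safe policy are known, and exploration is unrestricted.

Section 2 develops the main idea in an offline problem. We run the learner in an environment that **looks like a different linear CMDP to each of two observers**. The first observer concludes that a set of resources is worthless. The second concludes that a subset of those resources is valuable. A convex or monotone predictor cannot agree with both.

Section 3 treats online learning from a fixed initial state, where the learner can sample every transition that matters. It also shows that a small LP can be found from polynomially many episodes if time is unlimited (Proposition 1). Table 1 summarizes the results.

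**Table 1.** Predicting the optimal values of a CMDP for all multipliers.

| Setting | Method | Convex or monotone by construction? | Time |
|---|---|---|---|
| Tabular | Empirical LP | Yes | Depends on the number of states |
| Linear | Least squares (Wang et al., 2020) | No | Polynomial |
| Linear | Search over small LPs (Proposition 1) | Yes | Exponential |
| Linear | **Any learner (Theorem 2)** | **Yes** | **Superpolynomial** |

**Mathematical notations.** Let $[n]=\{1,\dots,n\}$. A tuple is *inside* a set if all its entries belong to that set. The notation $\widetilde O$ hides logarithmic factors. Algorithms may take advice and toss coins of any rational bias.

## 2 Warm Up: Extrapolating to a New Initial State

A CMDP has a finite state space, $A$ actions, horizon $H$, an initial state $s_1$ and an unknown kernel $P$. The reward $r$ and the costs $c^1,\dots,c^m$ are known and take values in $[0,1]$. Let $V^{\pi,g}$ be the expected sum of $g$ over an episode under policy $\pi$. A known policy has zero cost. The lemmas of this section are proved in Appendix C.

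**Assumption 1 (Linear CMDP).** There is a known feature map $\phi$ into $\mathbb R^d$, with $d\ge m$ and $\|\phi\|_2\le1$, such that $P_h(s'\mid s,a)=\mu_h(s')^\top\phi(s,a)$. Moreover, $\|\sum_{s'}V(s')\mu_h(s')\|_2\le\sqrt d$ whenever $\|V\|_\infty\le1$. The reward and costs are linear in $\phi$, with known coefficients of norm at most $\sqrt d$.

This is the model of Kitamura et al. (2025) with $m$ constraints, written with costs in place of utilities. Fix a safety margin $\xi\in(0,1]$. For $z\in[0,1]^m$, define
$$
\mathrm{Dual}(z)=\max_\pi\Big\{V^{\pi,r}-\sum_i z_iV^{\pi,c^i}\Big\},\qquad
\mathrm{Opt}(z)=\max_\pi\big\{V^{\pi,r}:V^{\pi,c^i}\le1+\xi-z_i\ \ \forall i\big\}.
$$
Both functions are nonincreasing in each coordinate. The first is convex and the second is concave. The learner's *target* is one of the two.

**Definition 1 (Learner).** Given $\varepsilon\in(0,1]$, a learner collects data and outputs a *predictor* $F:[0,1]^m\to\mathbb R$. The predictor is a program that, on input $(z,\tau)$, returns $F(z)\pm\tau$ with probability at least $2/3$. The learner is:

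- *accurate* if, on every linear CMDP, $F$ is uniformly within $\varepsilon$ of the target with probability at least $2/3$;
- *efficient* if, on every run, the learning time, the evaluation time and $\|F\|_\infty$ are polynomial in $d,A,H,1/\varepsilon,1/\xi$ (and in $1/\tau$ for evaluation);
- *shape-preserving* if $F$ is always convex, always concave, or always nonincreasing, whatever data the learner receives.

The last property usually follows from the format of the output:

- The maximum of an objective affine in $z$ over a learned feasible set is convex in $z$. For the target Dual, this includes planning in any learned MDP, with any latent states and any learned rewards and costs.
- The maximum of a concave objective under convex constraints with $z$ on their right-hand sides is concave in $z$.
- Dynamic programming for the reward $r-\sum_i z_ic^i$ with order-preserving backups is nonincreasing in $z$. This includes optimistic or robust backups over sets of probability kernels, with or without clipping.

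In this section only, the learner cannot act from $s_1$. It can sample transitions from three other state-action pairs, with features $\phi_1,\phi_2,\phi_3$. Both actions at $s_1$ have feature $\phi_1-\phi_2+\phi_3$, and $H=2$. A signed combination of three sample means then estimates Dual accurately.

### 2.1 Technical Challenge: A Lower Bound for Arbitrary Representations

The usual lower-bound methods do not apply. Extension complexity shows that small LPs do not exist, but here they do exist. Hardness of prediction is also unavailable, since least squares predicts well. Finally, reductions for proper learning read a hidden solution from the syntax of the hypothesis, and the variables of an arbitrary LP need not have any meaning.

We use instead the fact that an LP remains convex when it is learned from misspecified data. We supply such data, and use cryptography to force the learner into two answers that contradict each other.

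### 2.2 Construction and Analysis

#### 2.2.1 Hidden Sets and Three Distributions of Requests

**Definition 2 (Hidden-set scheme).** An $(n,k,p)$-scheme draws a secret key that determines a set $U\subseteq[n]$ and a sampler $E_U$. On input $b\in\{0,1\}$, the sampler returns a tuple in $[n]^k$. For every key,
$$
\Pr[E_U(0)\text{ is inside }U]=0,\qquad \Pr[E_U(1)\text{ is inside }U]=p.
$$
The scheme also has a public sampler $Q$ that ignores its input. All operations take time $\mathrm{poly}(n,k,1/p)$. Let $\mathrm{Adv}(T)$ be the largest advantage with which a time-$T$ algorithm, without the key, distinguishes oracle access to $E_U$ from oracle access to $Q$.

Section 3 builds such schemes. Draw independent keys with sets $U,W_1,\dots,W_n$. There are $m=n^2$ resources, indexed by $[n]^2$. Define
$$
W=\{(i,j):j\in W_i\},\qquad W'=\{(i,j)\in W:i\in U\},\qquad \kappa=(p/2)^k.
$$

A *request* is a nonempty set of at most $k^2$ resources, and it is a state of the CMDP. Accepting it earns reward $1$ and costs one unit of each resource in it. Rejecting it has zero reward and cost.

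To generate a request, draw rows $(i_1,\dots,i_k)$ and, independently, bits $(b_1,\dots,b_k)$. For each $l$, draw a tuple from $E_{W_{i_l}}(b_l)$ and include $(i_l,j)$ for every entry $j$ of that tuple. We use three distributions:

| Distribution | Rows | Bits |
|---|---|---|
| Good, $\mathsf G$ | $E_U(1)$ | Uniform |
| Decoy, $\mathsf D$ | $E_U(0)$ | Uniform |
| Bad, $\mathsf B$ | $E_U(0)$ | Uniform given an odd number of zeros |

*Row erasure* replaces $E_U$ by $Q$ in all three distributions. *Column erasure* instead replaces $E_{W_i}$ by $Q$ for every $i\notin U$.

**Lemma 1 (Two views).**

1. After row erasure, $\mathsf G=\mathsf D$. A request is contained in $W$ with probability $\kappa$ under this distribution, and with probability $0$ under $\mathsf B$.
2. After column erasure, $\mathsf D=\mathsf B$. A request from $\mathsf G$ is contained in $W'$ with probability $p\kappa$.
3. Consider a time-$T$ procedure that samples from the three distributions, and let $T'=T\cdot\mathrm{poly}(n,k,1/p)$. If it is given $W$, row erasure changes its acceptance probability by at most $\mathrm{Adv}(T')$. If it is given $W'$ instead, column erasure changes that probability by at most $n\,\mathrm{Adv}(T')$.

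Thus decoys look good to an observer who knows $W$, and bad to an observer who knows only $W'$.

#### 2.2.2 Two Incompatible Tests

Fix a level $v$ and a gap $\gamma>0$. Set $\varepsilon=\gamma/10$ and $\xi=\varepsilon/m$. Let $z^\circ$ and $z'$ be the indicator vectors of the complements of $W$ and $W'$, respectively.

Consider a CMDP with at most one request per episode and no other costs. Call it *poor* if $\mathrm{Dual}(z^\circ)\le v$. Call it *rich* if some policy earns at least $v+\gamma$ using only resources in $W'$. No CMDP is both, because $W'\subseteq W$.

**Lemma 2 (Tests).** For any accurate, efficient and shape-preserving learner, there are polynomial-time tests $\mathrm{Low}(F,W)$ and $\mathrm{High}(F,W')$ of its output such that:

1. on a poor linear CMDP, Low accepts with probability at least $0.65$;
2. on a rich linear CMDP, High accepts with probability at least $0.65$;
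3. in every environment, the two acceptance probabilities sum to at most $1.02$.

Give the learner $\mathsf G,\mathsf D,\mathsf B$ as the transitions of its three pairs. Linearity would make the transition from $s_1$ equal to
$$
\mathsf G-\mathsf D+\mathsf B .
$$
Take $v=0$ and $\gamma=p\kappa$. After row erasure this transition is $\mathsf B$, so the data come from a poor linear CMDP. After column erasure it is $\mathsf G$, so they come from a rich one. Lemma 5 supplies the normalization in Assumption 1.

By Lemmas 1 and 2, on the unerased data Low accepts with probability at least $0.65-\mathrm{Adv}(T)$. High accepts with probability at least $0.65-n\,\mathrm{Adv}(T)$. Here $T$ covers the learner, the test and the simulation. Comparing the sum with $1.02$ proves the following result.

**Theorem 1.** If the offline problem has an accurate, efficient and shape-preserving learner, then every $(n,k,p)$-scheme satisfies $(n+1)\mathrm{Adv}(T)>1/4$ for some $T=\mathrm{poly}(n,1/\kappa)$.

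## 3 Online Learning in Linear Constrained MDPs

The learner now interacts in episodes that start at $s_1$. It may choose actions in any way and may violate constraints while learning. We first record what is possible. The proposition and lemmas of this section are proved in Appendix D.

**Proposition 1 (Upper bounds).**

1. For either target, there is an accurate and efficient learner.
2. For either target, there is an accurate learner that uses polynomially many episodes and exponential time, and outputs an LP of polynomial size.
3. For Dual, there is an efficient learner whose output, on every linear CMDP, is accurate, convex and nonincreasing with probability at least $2/3$.

The third learner is not shape-preserving, because the shape of its output depends on Assumption 1 being true.

### 3.1 Technical Challenge: Negative Weights under Online Access

The warm-up used a signed transition that the learner could not sample. An online learner would simply try it. Every reachable transition must therefore be a true mixture of $\mathsf G$, $\mathsf D$ and $\mathsf B$.

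We let the mixture weights depend on a random intermediate state. The observer who knows $W'$ sees only the weight of $\mathsf G$. We make this weight linear in the features and occasionally equal to one. The observer who knows $W$ sees the combined weight of $\mathsf G$ and $\mathsf D$, which is at least as large. We use a second hidden set to make that combined weight look like a small constant.

### 3.2 Construction and Analysis

#### 3.2.1 One Environment and Two Linear CMDPs

Take an independent $(n_0,k_0,p_0)$-scheme with $k_0\ge2$. Denote its set by $Z$, its samplers by $E_Z$ and $Q_0$, and its advantage by $\mathrm{Adv}_0$. Set
$$
\eta=\frac p4,\qquad v=\frac{p\kappa}2,\qquad \gamma=\frac{p_0p^2\kappa}{8},\qquad
\Delta=2\Big\lceil\sqrt{k_0}\,\log_2\frac8p\Big\rceil .
$$
As before, $\varepsilon=\gamma/10$ and $\xi=\varepsilon/m$.

**Lemma 3 (A linear gate).** There is a feature map $\psi$ on $[n_0]^{k_0}$, independent of $Z$, with at most $(k_0n_0+1)^\Delta$ binary coordinates, one of them constant. For every $Z$, there is a linear function $\ell$ of $\psi$, with coefficients of magnitude at most $2^\Delta$, such that
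$$
\ell(t)=1\ \text{ if $t$ is inside }Z,\qquad 0\le\ell(t)\le\eta\ \text{ otherwise.}
$$

**Definition 3 (Mixed environment).** There are two actions and three steps.

1. From $s_1$, either action has zero reward. The environment draws a hidden bit $\beta$ with $\Pr[\beta=1]=\eta$ and moves to the state $t\sim E_Z(\beta)$.
2. At $t$, action $0$ earns $v$ and moves to a null state with no reward or cost. Action $1$ earns nothing. The environment then draws a hidden uniform $\theta\in[0,1)$ and moves to a request drawn from
$$
\begin{cases}
\mathsf G&\text{if }\theta<\ell(t),\\
\mathsf D&\text{if }\theta\ge\ell(t)\text{ and }(\beta=1\text{ or }\theta<\eta),\\
\mathsf B&\text{otherwise.}
\end{cases}
$$
3. Action $1$ accepts the request and action $0$ rejects it.

Only accepted requests have costs, so always playing $0$ is a zero-cost policy. For definiteness, third-step states return to $s_1$.

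The features contain a block equal to $\psi(t)$ at $(t,1)$ and zero elsewhere. Three more coordinates indicate the first-step pairs, the pairs $(t,0)$ and the third-step pairs. The remaining coordinates are $r,c^1,\dots,c^m$. We normalize by Lemma 5 with $B=2^{\Delta+2}$, which gives
$$
d\le n^{O(1)}(k_0n_0)^{O(\Delta)} \tag{1}
$$
with absolute constants. The features, reward and costs do not depend on any key.

**The rich CMDP.** Apply column erasure. Since $\mathsf D=\mathsf B$, the bit $\beta$ no longer affects the request, and
$$
P(\cdot\mid t,1)=\mathsf B+\ell(t)(\mathsf G-\mathsf B).
$$
This is a probability distribution for every $t$, and it is linear in $\psi(t)$. For $\|V\|_\infty\le1$, the coefficients of $PV$ have magnitude at most $1+2^{\Delta+1}$. Hence Assumption 1 holds.

Consider the policy that plays $1$ at $t$ exactly when $t$ is inside $Z$, and accepts exactly the requests contained in $W'$. The first event has probability $\eta p_0$, and on it $\ell(t)=1$. By Lemma 1, the policy earns
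$$
v+\eta p_0(p\kappa-v)=v+\gamma .
$$
This CMDP is therefore rich for every choice of keys.

**The poor CMDP.** Start again from the mixed environment and apply row erasure, so that $\mathsf G=\mathsf D$. If $\beta=0$, then $t$ is not inside $Z$, and $\ell(t)\le\eta$. The transition rule therefore simplifies: the request comes from $\mathsf D$ if $\beta=1$ or $\theta<\eta$, and from $\mathsf B$ otherwise.

This rule does not use $\ell$, so the environment now uses $Z$ only through calls to $E_Z$. Replace $E_Z$ by $Q_0$. Then $t$ is independent of $\beta$, and
$$
P(\cdot\mid t,1)=\eta'\mathsf D+(1-\eta')\mathsf B,\qquad \eta'=2\eta-\eta^2 .
$$
This kernel does not depend on $t$, so Assumption 1 holds again.

Under the multipliers $z^\circ$, the optimal value of a request is $1$ if it is contained in $W$, and $0$ otherwise. By Lemma 1, action $1$ at $t$ has value $\eta'\kappa\le v$. Thus $\mathrm{Dual}(z^\circ)=v$, and this CMDP is poor for every choice of keys.

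#### 3.2.2 Hardness Analysis

Suppose an accurate, efficient and shape-preserving learner exists. Run it in the mixed environment. Let $T=\mathrm{poly}(d/\varepsilon)$ cover the learner, one test and the simulation.

A procedure that draws $Z$ itself can simulate the mixed environment from the three request distributions. By Lemmas 1 and 2,
$$
\Pr[\mathrm{High}\text{ accepts}]\ge0.65-n\,\mathrm{Adv}(T).
$$
For Low, row erasure changes the acceptance probability by at most $\mathrm{Adv}(T)$. Replacing $E_Z$ afterwards changes it by at most $\mathrm{Adv}_0(T)$, since a distinguisher can draw all other keys and use the simplified rule. Hence
$$
\Pr[\mathrm{Low}\text{ accepts}]\ge0.65-\mathrm{Adv}(T)-\mathrm{Adv}_0(T).
$$
The two probabilities sum to at most $1.02$. Therefore
$$
\mathrm{Adv}_0(T)+(n+1)\,\mathrm{Adv}(T)>\tfrac14 . \tag{2}
$$

It remains to choose schemes that contradict (2). Either assumption below suffices. In each, the secret is drawn once and the distinguisher may request independent samples.

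**Assumption 2 (Learning with errors, LWE).** There are an even $q\le\mathrm{poly}(\nu)$ and an efficiently samplable distribution $\chi$ on the integers in $(-q/4,q/4)$ with the following property. Let the secret $s\in\mathbb Z_q^\nu$ be uniform. For large $\nu$, no algorithm running in time $2^{\nu^{0.9}}$ has advantage $2^{-\nu^{0.9}}$ in distinguishing uniform pairs from samples $(x,\langle x,s\rangle+e)$, where $x$ is uniform and $e\sim\chi$.

For the usual parameters (Regev, 2009), such as $q\approx\nu^2$ with truncated Gaussian noise of width about $\nu$, the best known attacks take time $2^{\Omega(\nu)}$.

**Assumption 3 (Goldreich's generator).** There is $\alpha>0$ such that, for infinitely many $k$, some balanced $g:\{0,1\}^k\to\{0,1\}$ has the following property. Let the secret $\omega\in\{0,1\}^\nu$ be uniform, and let $I$ be a uniform tuple of $k$ distinct indices. Algorithms running in time $\nu^{\alpha k}$ have advantage $o(1/\nu)$ in distinguishing samples $(I,g(\omega_I))$ from samples $(I,\text{uniform bit})$.

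This is a quantitative form of the conjectured pseudorandomness of the function of Goldreich (2000). The standard candidates are XOR-MAJ predicates (Applebaum and Raykov, 2016; Applebaum and Lovett, 2018).

**Lemma 4 (Two schemes).**

1. For every $k$ dividing $\nu$, LWE gives a scheme with $n=kq^{\nu/k+1}$ and $p\ge q^{-k}$.
2. Goldreich's generator gives a scheme with $n=2\nu$ and $p=2^{1-k}$.

In both cases, a distinguisher for the scheme gives one for the underlying problem, with the same advantage and polynomial overhead.

**Parameters for LWE.** Let $\nu=w^5$ for an integer $w\ge2$. Take $k=w$ and $k_0=w^4$. Then
$$
\log n=\widetilde O(w^4),\quad \log n_0=\widetilde O(w),\quad \Delta=\widetilde O(w^3),\quad \log(1/\varepsilon)=\widetilde O(w^4).
$$
By (1), $T=2^{\widetilde O(\nu^{4/5})}$. By (2), one of the two schemes is distinguished in this time with advantage $2^{-\widetilde O(\nu^{4/5})}$.

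**Parameters for Goldreich's generator.** Use constant $k$ and $k_0$, so that $\Delta$ and $\varepsilon$ are constants. Give the second scheme $\nu_0$ variables and the first scheme $\nu=\nu_0^\Delta$ variables. By (1), $d$ is polynomial in $\nu$ with an absolute exponent. The distinguishers thus run in time $O(\nu^C)=O(\nu_0^{C\Delta})$, where $C$ depends only on the learner. This remains true if the learner's resource bounds depend arbitrarily on $\varepsilon$.

First choose $k$ from Assumption 3 with $\alpha k>C$. Since $\Delta=2\lceil\sqrt{k_0}(k+2)\rceil$, we can then choose $k_0$ from Assumption 3 with $\alpha k_0>C\Delta$. As $\nu_0\to\infty$, the assumption makes the left side of (2) tend to zero, which is a contradiction.

We have proved the main result.

**Theorem 2.** Suppose there is an accurate, efficient and shape-preserving online learner for Dual or for Opt, even one restricted to linear CMDPs with $H=3$ and $A=2$. Then:

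1. For all fifth powers $\nu$, LWE can be distinguished in time $2^{\widetilde O(\nu^{4/5})}$ with advantage $2^{-\widetilde O(\nu^{4/5})}$. In particular, Assumption 2 is false.
2. Assumption 3 is false. This holds even if the learner's resource bounds depend arbitrarily on $\varepsilon$, with a fixed polynomial dependence on the other parameters.

Together with Proposition 1, this shows that **every linear CMDP has a small approximate LP, but under either assumption no efficient learner can always find one.**

**Remark 1 (Convexity without a certificate).** The predictor in Proposition 1(3) is usually convex on linear CMDPs. Under either assumption, no efficient deterministic test can confirm this on all of its successful runs while accepting only convex predictors. Otherwise, replacing rejected outputs by zero would give a learner excluded by Theorem 2.

**Remark 2 (Large errors).** Repeating the three steps $H/3$ times multiplies Dual by $H/3$. A learner with error $H^{1-\delta}$ on the repeated CMDP therefore gives error $3H^{-\delta}$ on the original. Taking $H=\mathrm{poly}(1/\varepsilon)$ shows that, for Dual, even error $H^{1-\delta}$ is hard for every fixed $\delta>0$.

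## 4 Conclusion

Convexity and monotonicity come for free in tabular estimation. In linear CMDPs, an accurate learner that guarantees either one by construction needs superpolynomial time, unless both of our assumptions fail. The loss of structure noted by Kitamura et al. (2025) is therefore shared by all efficient estimators once there are many constraints.

**Limitation and future work.** The theorem concerns one predictor that serves all multipliers or all budgets. It does not make a single given CMDP hard to solve, and it does not exclude safe exploration with many constraints by methods that tolerate approximate convexity. The number of constraints must grow, since a grid over the multipliers handles any fixed number.

The proof also uses the fact that an online learner cannot reset to a visited state. With resets and constant horizon, a sparse sampling tree (Kearns et al., 2002) is a small tabular model. The case of resets with a long horizon remains open, as does hardness from polynomial-time LWE assumptions.

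## A Related Work

### A.1 Related Algorithms

**Linear programming.** Small LPs for large MDPs are available when a known core set covers the features by nonnegative combinations (Lakshminarayanan et al., 2018; Shariff and Szepesvári, 2020; Neu and Okolo, 2023). Theorem 2 shows that some extra assumption or access is necessary if one learned program is to serve all linear rewards.

**Signed and nonnegative estimates.** Gordon (1995) showed that approximators with nonnegative averaging weights keep dynamic programming stable. Cui and Yang (2020) construct a probability kernel under an anchor-state assumption, and show that their estimate can have negative entries without it. Their result and the discussion in Kitamura et al. (2025) are the closest precedents. Both concern particular estimators. Later regret bounds for linear CMDPs (Yu et al., 2026; Zhou, 2026) address online performance and do not require a program valid for all budgets.

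### A.2 Related Lower Bounds

**Hardness in reinforcement learning and optimization.** Kane et al. (2022) and Golowich et al. (2024) study classes in which reinforcement learning itself is hard, whereas linear MDPs can be solved efficiently. Extension complexity (Yannakakis, 1991) rules out the existence of small LPs. Bhattacharyya et al. (2012) prove query lower bounds for making a black-box function monotone. Our learner sees all the data behind its estimates.

**Sources of the techniques.** Chains of distributions in which each key holder detects only one change come from traitor tracing (Boneh et al., 2006). Dwork et al. (2009) used tracing to prove hardness of private data release, and Ullman and Vadhan (2011) proved hardness of private synthetic data. The encoding of generator samples as tuples of literals is close to that of Daniely and Vardi (2021). Daniely (2016) used polynomial features to strengthen hardness from random constraint problems. Lemma 3 is the Chebyshev approximation of AND (Nisan and Szegedy, 1994).

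## B Useful Lemmas

**Lemma 5 (Normalization).** Suppose raw features lie in $[-1,1]^{d'}$ and include $r,c^1,\dots,c^m$ as coordinates. Suppose the kernel is linear in them, and that for $\|V\|_\infty\le1$ the coefficients of $P_hV$ have magnitude at most an integer $B\ge1$. Then Assumption 1 holds with $d=(d'B)^2$.

*Proof.* Divide the features by $\sqrt{d'}$ and pad with zeros. The features then have norm at most $1$. Every coefficient vector has norm at most $d'B=\sqrt d$. ∎

In Section 2, apply this lemma with $B=1$. Use three unit vectors for the sampled pairs, their signed combination for $s_1$, and one more coordinate that sends all other pairs to a null state.

The next lemma is a standard smoothing argument, as in Flaxman et al. (2005).

**Lemma 6 (Convex minimization from values).** Let $f:[0,1]^m\to[-R,R]$ be convex, and let $0<\varepsilon\le R$. With probability $0.99$, one can estimate $\inf f$ within $\varepsilon$ in time $\mathrm{poly}(m,R/\varepsilon)$, using evaluations of accuracy $\varepsilon/\mathrm{poly}(m,R/\varepsilon)$.

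*Proof.* Let $\tau=\varepsilon/(32R)$ and $K=[2\tau,1-2\tau]^m$. Moving any point a fraction $4\tau$ toward the center puts it in $K$ and increases $f$ by at most $8\tau R=\varepsilon/4$. On $[\tau,1-\tau]^m$, convexity bounds the magnitude of every coordinate slope by $G=2R/\tau$.

Let $\sigma=\min\{\tau,\varepsilon/(4mG)\}$, and let $u$ be uniform on $[-1,1]^m$. On $K$, the function $\bar f(x)=\mathbb E f(x+\sigma u)$ is convex and within $\varepsilon/4$ of $f$. Its partial derivatives are
$$
\partial_i\bar f(x)=\frac{\mathbb E[f(x+\sigma u)\mid u_i=1]-\mathbb E[f(x+\sigma u)\mid u_i=-1]}{2\sigma}.
$$
Sampling estimates the gradient to Euclidean error $\varepsilon/(8\sqrt m)$. The slope bound permits rounding the query points, and medians make evaluation failures sufficiently rare.

Run $N=\lceil(16Gm/\varepsilon)^2\rceil$ steps of projected gradient descent on $K$. The average iterate is suboptimal for $\bar f$ by at most $2Gm/\sqrt N+\varepsilon/8\le\varepsilon/4$. Estimate $\bar f$ there within $\varepsilon/4$. The four errors sum to $\varepsilon$. ∎

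**Lemma 7 (Wang et al., 2020, Lemmas 3.2 and 3.3).** In a linear MDP, their reward-free algorithm uses $\widetilde O(d^3H^6/\delta^2)$ episodes. With probability at least $2/3$, the initial value computed by its planner is within $\delta$ of the optimal value, simultaneously for all linear rewards with values in $[0,1]$ and coefficient norm at most $\sqrt d$.

Both phases of that algorithm run in polynomial time. The planner composes linear maps, maxima and minima, so its value is continuous in the reward.

## C Proofs for Section 2

**Proof of Lemma 1.** *Part 1.* The distributions $\mathsf G$ and $\mathsf D$ differ only in the input to $E_U$, which $Q$ ignores. Given the rows, uniform bits put the $l$-th tuple inside $W_{i_l}$ with probability $p/2$, independently over $l$. This gives probability $\kappa$. Under $\mathsf B$, some bit $b_l$ is zero, so the $l$-th tuple is not inside $W_{i_l}$.

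*Part 2.* Under $\mathsf D$ and $\mathsf B$, the rows come from $E_U(0)$, so some $i_l$ lies outside $U$. After column erasure, $b_l$ is ignored. The other $k-1$ bits are uniform under both distributions, so the distributions coincide. Under $\mathsf G$, all rows lie in $U$ with probability $p$. In that case no erased sampler is called, and the request is contained in $W'$ with conditional probability $\kappa$.

*Part 3.* For row erasure, a distinguisher draws the keys of $W_1,\dots,W_n$, computes $W$, and uses its oracle in place of $E_U$. It does not need $U$.

For column erasure, process $i=1,\dots,n$ in order, replacing $E_{W_i}$ by $Q$ if $i\notin U$. The distinguisher for step $i$ draws the key of $U$ and the keys of all $W_j$ with $j\ne i$. If $i\in U$, it also draws the key of $W_i$ and ignores its oracle. Otherwise, it uses its oracle for row $i$. In both cases it can compute $W'$. Each step changes the acceptance probability by at most $\mathrm{Adv}(T')$. ∎

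**Proof of Lemma 2.** Define two faces of $[0,1]^m$:
$$
X=\{z:z=1\text{ outside }W\},\qquad X'=\{z:z=0\text{ on }W'\}.
$$
Both $z^\circ$ and $z'$ belong to $X\cap X'$, and $z^\circ\le z'$.

In a poor CMDP, both targets are at most $v+\varepsilon$ on $X$. For Dual, this holds because every $z\in X$ satisfies $z\ge z^\circ$. For Opt, a feasible policy uses at most $\xi$ of each resource outside $W$. Its reward is thus at most $\mathrm{Dual}(z^\circ)+m\xi\le v+\varepsilon$.

In a rich CMDP, both targets are at least $v+10\varepsilon$ on $X'$. The policy in the definition of richness pays no penalty when $z\in X'$. It is also feasible, because it uses only resources in $W'$, each at most once, and their budgets exceed one.

Define two numbers according to the learner's shape:

| Shape | $F_{\rm low}$ | $F_{\rm high}$ |
|---|---|---|
| Nonincreasing | $F(z^\circ)$ | $F(z')$ |
| Convex | $F(z^\circ)$ | $\inf_{X'}F$ |
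| Concave | $\sup_XF$ | $F(z')$ |

In every case, $F_{\rm high}\le F_{\rm low}$. Each number can be estimated within $\varepsilon$ in polynomial time with probability $0.99$, by repeated evaluation or Lemma 6. The first needs only $(F,W)$ and the second only $(F,W')$. Low accepts if its estimate is at most $v+3\varepsilon$. High accepts if its estimate is at least $v+8\varepsilon$.

Parts 1 and 2 follow from the bounds on the targets, since $2/3-0.01>0.65$. If both estimates are accurate and both tests accept, then
$$
v+7\varepsilon\le F_{\rm high}\le F_{\rm low}\le v+4\varepsilon,
$$
which is impossible. Hence both tests accept with probability at most $0.02$, and part 3 follows. ∎

## D Proofs for Section 3

### D.1 The Gate and the Schemes

**Proof of Lemma 3.** Let $\mathcal T$ be the Chebyshev polynomial of degree $\Delta/2$, and let $x_0=1+2/(k_0-1)$. Define
$$
\rho(j)=\left(\frac{\mathcal T\big(2j/(k_0-1)-1\big)}{\mathcal T(x_0)}\right)^2 .
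$$
We have $|\mathcal T|\le1$ on $[-1,1]$. Also,
$$
\mathcal T(x_0)\ge\tfrac12\Big(x_0+\sqrt{x_0^2-1}\Big)^{\Delta/2}
\ge\tfrac12\big(1+2/\sqrt{k_0}\big)^{\Delta/2}
\ge\tfrac12\,2^{\Delta/(2\sqrt{k_0})}\ge\frac1\eta .
$$
Thus $\rho(k_0)=1$, and $0\le\rho(j)\le\eta$ for $j=0,\dots,k_0-1$. Set $\ell(t)=\rho(|\{l:t_l\in Z\}|)$.

Let $\psi(t)$ contain the one-hot encoding of $(t_l)_{l\in S}$ for every $S\subseteq[k_0]$ with $|S|\le\Delta$. There are at most $(k_0n_0+1)^\Delta$ coordinates, and $S=\emptyset$ gives the constant one. Newton's interpolation formula gives
$$
\ell(t)=\sum_{|S|\le\Delta}a_{|S|}\,\mathbf 1[t_l\in Z\ \ \forall l\in S],\qquad
a_i=\sum_{j=0}^i(-1)^{i-j}\binom ij\rho(j).
$$
This is linear in $\psi(t)$, and $|a_i|\le2^i$ for $i\le k_0$. ∎

**Proof of Lemma 4.** *Part 1.* Split $x$ and $s$ into $k$ equal blocks. The ground set consists of the triples $(l,x_l,a)\in[k]\times\mathbb Z_q^{\nu/k}\times\mathbb Z_q$. Let $U$ contain those with $a=\langle x_l,s_l\rangle$. Let $J$ be the set of residues of the integers in $(-q/4,q/4)$.

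On input $b$, take a sample $(x,y)$ and draw $a\in\mathbb Z_q^k$ uniformly subject to
$$
y+(1-b)q/2-\sum_la_l\in J .
$$
Output $((l,x_l,a_l))_{l\in[k]}$. This tuple is inside $U$ exactly when $a_l=\langle x_l,s_l\rangle$ for all $l$. For an LWE sample, that vector satisfies the displayed condition exactly when $b=1$. There are $|J|q^{k-1}$ admissible vectors, so $p=1/(|J|q^{k-1})$.

*Part 2.* The ground set is $[\nu]\times\{0,1\}$, and $U=\{(i,\omega_i):i\in[\nu]\}$. On input $b$, take a sample $(I,y)$, draw $a$ uniformly from $g^{-1}(y\oplus b\oplus1)$, and output $((I_l,a_l))_{l\in[k]}$. The vector $\omega_I$ is admissible exactly when $b=1$. Since $g$ is balanced, $p=2^{1-k}$.

In both parts, if $y$ is uniform then the output distribution does not depend on $b$. Take this distribution as $Q$. Each oracle call is then simulated from one sample without the key, which proves the claim about distinguishers. ∎

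### D.2 Proof of Proposition 1

Extend Dual to $\mathbb R^m$ by its defining formula. It remains convex and nonincreasing, and it is $mH$-Lipschitz in the sup norm. Let $\Lambda=2H/\xi$ and $b(z)=(1+\xi)\mathbf 1-z$. LP duality gives
$$
\mathrm{Opt}(z)=\min_{\lambda\in[0,\Lambda]^m}\big\{\mathrm{Dual}(\lambda)+\lambda^\top b(z)\big\}. \tag{3}
$$
The restriction to a box is valid because the zero-cost policy makes the minimized expression at least $\xi\|\lambda\|_1$, while $\mathrm{Opt}\le H$.

*Part 1.* The constant function $1=P_h1$ is linear in $\phi$. For $\lambda\in[-\Lambda,\Lambda]^m$, the reward
$$
\frac{r-\sum_i\lambda_ic^i+m\Lambda}{1+2m\Lambda}
$$
therefore satisfies the conditions of Lemma 7. Undo the rescaling and clip to the known range of Dual. For any inverse-polynomial $\delta$, this gives in polynomial time a continuous estimate $\widehat L$ that is within $\delta$ of Dual on this box, with probability at least $2/3$.

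For Opt, apply Lemma 6 to (3), using $\widehat L$ as the approximate evaluator. Reduce the failure probability by medians and clip the result to $[0,H]$. The expected output is an accurate predictor, and it can be evaluated by averaging.

*Part 2.* We first show that a small tabular CMDP approximates Dual. Applying Assumption 1 to the sign of each coordinate of $\mu_h$ gives
$$
N_h:=\sum_s\|\mu_h(s)\|_2\le d^{3/2}.
$$
For each $h<H$, draw $M$ independent states $x_1,\dots,x_M$ with probabilities $\|\mu_h(\cdot)\|_2/N_h$. Set
$$
w_i=\frac{N_h\,\mu_h(x_i)}{M\,\|\mu_h(x_i)\|_2}.
$$
Every weight $\phi(s,a)^\top w_i$ is nonnegative. For a fixed $V$ and $\tau\in(0,1)$, coordinate-wise Hoeffding bounds give
$$
\Big\|\sum_iw_iV(x_i)-\sum_s\mu_h(s)V(s)\Big\|_2\le\tau\|V\|_\infty
$$
except with probability $2d\exp(-M\tau^2/(2d^4))$.

Take a grid of mesh $\delta/(mH)$ in $[0,\Lambda]^m$. For polynomial $M$, some draw satisfies this inequality at every step, for $V=1$ and for the optimal value function of every grid point. Those value functions are bounded by $R=H(1+m\Lambda)$.

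Use the drawn states as the states at step $h+1$, keep their rewards and costs, and normalize the weights into a kernel $\widetilde P_h$. Then $|\widetilde P_hV-P_hV|\le2\tau R$ for all the functions above. By backward induction, the tabular dual function is within $2H\tau R$ of Dual on the grid. Choose $\tau=\delta/(4HR)$ and round the tabular entries to inverse-polynomial precision. The total error on the grid is then at most $\delta$.

The learner enumerates all tabular CMDPs of this size and precision. It selects one whose dual function is closest to $\widehat L$ on the grid. That function is within $3\delta$ of Dual on the grid and, by the Lipschitz bound, within $5\delta$ on the whole box. Take $\delta=\varepsilon/5$.

The occupancy LP of the selected CMDP predicts Dual. For Opt, add the budget constraints, with slack variables penalized at rate $\Lambda$. By LP duality and (3), the value of this program is within $\varepsilon$ of Opt.

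*Part 3.* Let $u,u'$ be independent and uniform on $[-1,1]^m$. Set $\sigma=\varepsilon/(4mH)$ and $\delta=\varepsilon\sigma^2/(8m^2)$. Define
$$
F(z)=\mathbb E\,\widehat L(z+\sigma u+\sigma u')+\frac{m\delta}{2\sigma^2}\,\|z-2\cdot\mathbf 1\|_2^2 .
$$
This can be evaluated by sampling. Suppose $|\widehat L-\mathrm{Dual}|\le\delta$ on $[-\Lambda,\Lambda]^m$.

The average of Dual is convex and nonincreasing. Each of the two averages converts one derivative into a difference quotient. Hence the averaged error has first partial derivatives of magnitude at most $\delta/\sigma$, and second partial derivatives of magnitude at most $\delta/\sigma^2$. Its Hessian has operator norm at most $m\delta/\sigma^2$.

The quadratic term has Hessian $(m\delta/\sigma^2)I$, and its partial derivatives on $[0,1]^m$ are at most $-m\delta/\sigma^2$. Therefore $F$ is convex and nonincreasing. Its error is at most $\delta+2\sigma mH+2m^2\delta/\sigma^2\le\varepsilon$. ∎
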